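\documentclass[11pt,letterpaper]{article}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\mb}{\bar m}
\newcommand{\fac}[1]{\|#1\|_{\mathrm{fac}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Vio}{Vio}

\title{Unregularized Planning for Constrained MDPs:\\ The Optimal Rate and a Threshold at $|\Ac|\gamma^2=1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

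\begin{document}
\maketitle

\begin{abstract}
We study how fast a discounted constrained Markov decision process (CMDP) with many constraints can be solved by calling an ordinary MDP planner. The PMD-PD algorithm of Liu et al.\ reaches error $\Oc(1/T)$ from $T$ KL-regularized subproblems, and its authors argue that unregularized subproblems limit dual gradient methods to $1/\sqrt T$. We show that the true limit depends on $\theta=\log(1/\gamma)/\log|\Ac|$, where $\gamma$ is the discount factor and $|\Ac|$ is the number of actions. Every randomized algorithm that makes $T$ planner calls has error $\tilde\Omega(T^{-1/2-\theta})$ on a strictly feasible CMDP with $\Oc(T)$ constraints. A new deterministic algorithm has error $\tilde\Oc(T^{-1/2-\min\{\theta,1/2\}})$ on every feasible CMDP, independently of the number of states and with polylogarithmic dependence on the number of constraints. The bounds match whenever $|\Ac|\gamma^2\ge1$, and so for all $\gamma\ge1/\sqrt2$. In particular, a $\tilde\Oc(1/T)$ rate is possible without regularization if and only if $|\Ac|\gamma^2\le1$. We give extensions to zero constraint violation, inexact planning, and restricted policy classes.
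\end{abstract}

\section{Introduction}
A constrained Markov decision process (CMDP) \cite{altman} asks for a policy that minimizes one expected cost while keeping $m$ others below given levels. For fixed multipliers, its Lagrangian is the value function of an unconstrained MDP. The simplest way to solve a CMDP is therefore to pass a sequence of such MDPs to a planner, such as policy iteration, and to mix the policies that come back. With multiplicative updates of the multipliers, $T$ calls give error of order $\sqrt{\log(m)/T}$ for any number of states \cite{syed,le}.

Liu, Zhou, Kalathil, Kumar and Tian \cite{liu} obtained a faster rate by changing the subproblem. Their policy mirror descent-primal dual (PMD-PD) algorithm adds a KL penalty to the previous policy, and its error is inversely proportional to the number of subproblems solved. They motivate the design by observing that the dual function is piecewise linear. Appealing to the lower bound for nonsmooth convex optimization \cite{ny}, they argue that gradient-based primal-dual methods stay at $1/\sqrt T$ even with an exact planner \cite[Section 2.2]{liu}. That lower bound, however, concerns arbitrary Lipschitz functions in dimension at least $T$. It is not clear that its hard functions arise from a discounted CMDP with a given number of actions. This leads to the following question:

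\medskip
\textbf{What is the best rate at which an unregularized planner can solve a CMDP with many constraints, and when does it match the rate of PMD-PD?}

\paragraph{Our contribution:} The answer is governed by
\begin{equation}\label{eq:theta}
\theta:=\frac{\log(1/\gamma)}{\log|\Ac|},\qquad\text{which satisfies}\qquad \theta\le\tfrac12\iff|\Ac|\gamma^2\ge1 .
\end{equation}
We prove a lower bound of $\tilde\Omega(T^{-1/2-\theta})$ that covers randomized algorithms, arbitrary output policies, and an oracle stronger than a planner (Theorem~\ref{thm:lower}). PMD-PD has error $\Oc(1/T)$ on the same instances, so its regularization cannot be removed when $|\Ac|\gamma^2>1$. We then give the perturbed dual cutting (PDC) algorithm, whose error is $\tilde\Oc(T^{-1/2-\min\{\theta,1/2\}})$ (Theorem~\ref{thm:upper}). PDC uses only values and supergradients of the dual function. Hence the structure of that function does not impose a $1/\sqrt T$ barrier for any fixed $\gamma$ and $|\Ac|$. To our knowledge, no exponent above $1/2$ was known for this oracle without polynomial dependence on the size or conditioning of the CMDP. Table~\ref{tab} summarizes the rates.

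When $|\Ac|\gamma^2<1$, we determine the exact exponent only for planners that optimize over a restricted policy class (Theorem~\ref{thm:class}). For the unrestricted planner it lies between $1$ and $1/2+\theta$.

\begin{table}[t]
\caption{Error after $T$ subproblems, for fixed $\gamma$ and $|\Ac|$. The tilde hides powers of $\log(mT)$. The bound stated in \cite{liu} has a factor $m$, which disappears in the comparison made in Section~\ref{sec:main}.}
\label{tab}
\centering
\begin{tabular}{lll}
\toprule
Algorithm & Subproblem & Optimality gap and violation\\
\midrule
Multiplicative weights \cite{syed,le} & unregularized & $\tilde\Oc(T^{-1/2})$\\
PMD-PD \cite{liu} & KL-regularized & $\Oc(T^{-1})$\\
\midrule
\textbf{Any algorithm} (Theorem~\ref{thm:lower}) & unregularized & $\tilde\Omega(T^{-1/2-\theta})$\\
\textbf{PDC} (Theorem~\ref{thm:upper}) & unregularized & $\tilde\Oc(T^{-1/2-\min\{\theta,1/2\}})$\\
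\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}
\paragraph{Convergence rates for CMDPs:} Policy gradient methods with rate $1/\sqrt T$ appear in \cite{ding20,xu}, and regularized methods with rate $\tilde\Oc(1/T)$ in \cite{liu,li,zhou}. Last-iterate guarantees are studied in \cite{ding23,lu}. Cutting-plane methods converge linearly at a cost polynomial in $m$ \cite{gladin}, so our question concerns the regime $m\gtrsim T$. Reductions to a black-box planner \cite{syed,le,miryoosefi,zahavy} have rate $1/\sqrt T$ for linear constraints. The faster best-response method of \cite{cfk} has constants that depend on the geometry of the strategy polytope.

\paragraph{Lower bounds for best-response oracles:} For general matrices, Klein and Young \cite{ky} used random instances to prove $1/\epsilon^2$ lower bounds for Dantzig--Wolfe type algorithms. Kornowski and Shamir \cite{ks} introduced a one-sided oracle, which returns one matrix-vector product and one row, and proved such a bound for deterministic linear separation. Our lower bound embeds a game with that oracle in a tree, the usual hard instance for planning \cite{kmn}. The embedding loses a factor $T^{-\theta}$, and our upper bound shows that this loss is unavoidable for $\theta\le1/2$. The threshold $|\Ac|\gamma^2=1$ also occurs, with different rates, in the sample complexity of unconstrained open-loop planning \cite{olop}.

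\paragraph{Nonsmooth optimization beyond $1/\sqrt T$:} Bullins et al.\ \cite{bullins} proved that Euclidean-Lipschitz convex functions can be minimized over the $\ell_1$ ball at rate $\tilde\Oc(1/T)$. Mart\'inez-Rubio and Guzm\'an \cite{mrg} did so efficiently by querying Steiner points and regularized variants of them; see also \cite{loginov}. These points move little along nested convex sets \cite{bklls}. We take from this work the use of deep cuts at a Gaussian average of maximizers, analyzed through integration by parts. There the Euclidean geometry is given. Here it depends on the unknown CMDP and must be learned during the run. Learning it is an online matrix factorization problem, which was introduced and solved up to polylogarithmic factors by Nikolov, Tang and Ullman \cite{ntu}. We need only an averaged guarantee and give a short direct construction, based on the trace inequality behind AdaGrad \cite{adagrad}.

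\paragraph{Notations:} We write $\mb=m+1$, index $\Rb^{\mb}$ by $0,\dots,m$, and let $e_0$ be its first basis vector. The probability simplex in $\Rb^{\mb}$ is $\Delta$, its uniform element is $\mathbf u$, and $D(\cdot\|\cdot)$ is the KL divergence. We use $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_*$ for the trace norm, and $\preceq$ for the semidefinite order. The vector of diagonal entries of $Y$ is $\diag Y$.

\section{Preliminaries}
\subsection{Problem Formulation}
We use the model of \cite{liu}. A CMDP has finite state and action sets $\Sc$ and $\Ac$ with $|\Ac|\ge2$, a transition kernel $P$, an initial distribution $\rho$, a discount factor $\gamma\in(0,1)$, and costs $c_0,\dots,c_m:\Sc\times\Ac\to[-1,1]$ with $m\ge1$. For a cost $c$, let $V_c^\pi=\Eb[\sum_{h\ge0}\gamma^hc(s_h,a_h)]$ with $s_0\sim\rho$, and let $Q^\pi_c$ be the state-action value function. Put $V^\pi=(V^\pi_{c_0},\dots,V^\pi_{c_m})$. The problem is
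\begin{equation}\label{eq:cmdp}
\min_\pi\ V^\pi_{c_0}\qquad\text{s.t.}\qquad V^\pi_{c_i}\le0,\quad i=1,\dots,m .
\end{equation}
We assume that it is feasible and let $\pi^*$ be optimal. It has \emph{Slater margin} $\xi>0$ if some policy has $V^\pi_{c_i}\le-\xi$ for all $i\ge1$. The errors of a policy are
\[
\Gap(\pi)=V^\pi_{c_0}-V^{\pi^*}_{c_0},\qquad \Vio(\pi)=\max_{i\ge1}(V^\pi_{c_i})_+,\qquad
\Vio_2(\pi)=\Big(\frac1m\sum_{i=1}^m(V^\pi_{c_i})_+^2\Big)^{1/2}\le\Vio(\pi).
\]
A \emph{mixture} draws $\pi_t$ with probability $\omega_t$ at time zero and follows it forever. Its value vector is $\sum_t\omega_tV^{\pi_t}$. The guarantees of \cite{liu} concern the uniform mixture of the iterates.

\subsection{Planning-based Approach for Solving CMDPs}
For $\lambda\in\Rb^{\mb}$, write $c_\lambda=\sum_{i=0}^m\lambda_ic_i$.

\begin{definition}[Planner]
Given $\lambda\ge0$, the planner returns a deterministic stationary policy $\pi$ that minimizes $V^\pi_{c_\lambda}$, together with $V^\pi$.
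\end{definition}

If $\lambda_0=1$, then $V^\pi$ carries exactly the value and a supergradient of the dual function $G(\lambda_{1:m})=\min_\pi V^\pi_{c_\lambda}$. We write $\lambda^*$ for a maximizer of $G$ over $\Rb^m_{\ge0}$. Our algorithm works under any tie-breaking rule. Our lower bound allows more access.

\begin{definition}[Extended planner]
In one call, the algorithm submits any $\lambda\in\Rb^{\mb}$ and receives $Q^\pi_{c_\lambda}$ for all stationary policies $\pi$. It then submits any deterministic stationary policy $\pi$ and receives $V^\pi$.
\end{definition}

One such call can simulate policy iteration on $c_\lambda$, run to completion, followed by evaluation of the result.

\section{Perturbed Dual Cutting (PDC) Algorithm and Main Results}\label{sec:main}
The property that separates CMDPs from general convex programs is measured by the factorization norm
\[
\fac{M}=\min\Big\{\max_t\|x_t\|\cdot\max_i\|y_i\|\ :\ M_{ti}=\ip{x_t}{y_i}\text{ for all }t,i\Big\},
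\]
also known as the $\gamma_2$ norm \cite{lmss}. A matrix with $T$ rows and entries in $[-1,1]$ can have norm $\sqrt T$. Matrices of discounted values have smaller norm.

\begin{lemma}\label{lem:fac}
For any policies $\pi_1,\dots,\pi_T$, the matrix with rows $(1-\gamma)V^{\pi_t}$ has factorization norm at most
\[
\Gamma_T:=(1-\gamma)\sum_{h\ge0}\gamma^h\min\{|\Ac|^{h+1},T\}^{1/2}\ \le\ \frac{1+\log_2T}{\gamma}\,T^{1/2-\min\{\theta,1/2\}} .
\]
\end{lemma}

PDC (Algorithm~\ref{alg}) converts a bound $\Gamma$ on this norm into error $\tilde\Oc(\Gamma/T)$. It has two loops, and only the outer one accesses the CMDP.

\paragraph{Outer loop (dual update).} The algorithm keeps a convex set $\Lambda_t\subseteq\Delta$ of remaining multipliers and a covariance matrix $Y_t$. Define
\begin{equation}\label{eq:phi}
\phi_t(x)=\max_{\lambda\in\Lambda_t}\big\{\ip{x}{\lambda}-D(\lambda\|\mathbf u)\big\},\qquad X_t\sim\mathcal N(-\diag Y_t,\,Y_t),
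\end{equation}
and let $p_t(x)$ be the maximizer. The next query is the expectation $\Eb\,p_t(X_t)$, so the algorithm is deterministic. The planner's answer gives a halfspace that excludes the query by a margin $\epsilon$.

\paragraph{Inner loop (covariance update).} The covariance is then enlarged to cover the normal $g_t$ of the new halfspace. For $S\succeq0$ and $W\succ0$, let
\[
H(S,W)=W^{-1/2}(W^{1/2}SW^{1/2})^{1/2}W^{-1/2}.
\]
The update adds increments of $H$. The diagonal weights $W$ discourage growth in coordinates whose variance is already large.

\begin{algorithm}[t]
\caption{\textbf{Perturbed Dual Cutting (PDC)}}\label{alg}
\textbf{Input:} $T$, $\Gamma$\;
\textbf{Initialization:} $\ell=\log(8\mb T)$, $\epsilon=52\,\Gamma\ell^{3/2}/T$, $\kappa=1/(2\Gamma\mb\sqrt T)$, $\Lambda_0=\Delta$, $S=Y=Y_0=0$\;
\For{$t=1,\dots,T$}{
\textit{[Outer loop (dual update)]}\\
Call the planner at $\lambda_t=\Eb\,p_{t-1}(X_{t-1})$ to get $\pi_t$ and $u_t=(1-\gamma)V^{\pi_t}$\;
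$v_t=\max\{-1,\ip{\lambda_t}{u_t}/\lambda_{t,0}\}$ and $g_t=u_t-v_te_0$\;
\If{some probability vector $\omega$ has $\max_{0\le i\le m}\sum_{s\le t}\omega_sg_{s,i}\le\epsilon$}{\Return the mixture $\hat\pi$ of $\pi_1,\dots,\pi_t$ with weights $\omega$\;}
$\Lambda_t=\{\lambda\in\Lambda_{t-1}:\ip{\lambda}{g_t}\ge\epsilon\}$\;
\textit{[Inner loop (covariance update)]}\\
\For{$j=1,\dots,\mb^2$}{
$W\leftarrow$ the diagonal matrix with $W_{ii}=e^{Y_{ii}}/\mb$\;
$Y\leftarrow Y+\kappa\,[H(S+g_tg_t^\top,W)-H(S,W)]$, and then $S\leftarrow S+g_tg_t^\top$\;}
$Y_t=Y$\;}
\end{algorithm}

We state the lower bound first and the guarantee for PDC second.

\begin{theorem}\label{thm:lower}
Fix $\gamma\in(0,1)$, $|\Ac|\ge2$ and $T\ge1$, and let $n=1600T$. Consider any randomized algorithm that makes at most $T$ calls to the extended planner and outputs a policy $\hat\pi$, possibly randomized and history dependent. There is a CMDP with $m=800T$, Slater margin $\frac{\gamma}{2(1-\gamma)}$ and $\lambda^*=0$ on which, with probability at least $9/10$,
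\[
\Gap(\hat\pi)+\Vio_2(\hat\pi)\ \ge\ \frac{\gamma}{170(1-\gamma)}\cdot\frac{n^{-1/2-\theta}}{\sqrt{\log n}} .
\]
This holds (a) if the algorithm is told $\rho$ and $P$, in which case $|\Sc|\le3n+3$ suffices, and also (b) if it is told $\rho$ and $c_0,\dots,c_m$.
\end{theorem}

\begin{theorem}\label{thm:upper}
On every feasible CMDP, PDC with $\Gamma=1+\Gamma_T$ returns after at most $T$ planner calls, and
\[
\max\{\Gap(\hat\pi),\Vio(\hat\pi)\}\ \le\ \frac{52\,(1+\Gamma_T)\log^{3/2}(8\mb T)}{(1-\gamma)\,T}
\ \le\ \frac{b\,\log^{5/2}(8\mb T)}{\gamma(1-\gamma)}\,T^{-1/2-\min\{\theta,1/2\}},
\]
where $b$ is a universal constant.
\end{theorem}

Repeating constraints changes neither $\Vio$ nor the information in a call. The two theorems therefore give the following.

\begin{corollary}\label{cor}
Consider the minimax value of $\max\{\Gap,\Vio\}$ after $T$ planner calls, over feasible CMDPs with $800T\le m\le\mathrm{poly}(T)$.
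\begin{enumerate}
\item For fixed $\gamma$ and $|\Ac|$ with $|\Ac|\gamma^2\ge1$, it is $\tilde\Theta\big(T^{-1/2-\theta}/(1-\gamma)\big)$. If also $\gamma\ge1/2$, the hidden factors do not depend on $\gamma$ or $|\Ac|$.
\item For fixed $\gamma$ and $|\Ac|$, it is $\tilde\Oc(1/T)$ if and only if $|\Ac|\gamma^2\le1$.
\end{enumerate}
\end{corollary}

\noindent\textit{Outline of proof idea:}
The lower bound (Appendix~\ref{app:lower}) puts Gaussian cost vectors at the $n$ leaves of a tree. A call reveals one linear projection of all these vectors and one vector in full. We show that after $T$ calls no distribution chosen by the algorithm balances them much better than the uniform one. The remaining error is about $n^{-1/2}$, and discounting over the depth of the tree multiplies it by $n^{-\theta}$. The upper bound (Appendix~\ref{app:upper}) tracks $\Eb\,\phi_t(X_t)$, which can fall by only $\Oc(\ell)$ in total. We split each $g_t$ into a part covered by the old covariance and a part covered by its increment. Integration by parts controls the first part, and the drift $-\diag Y_t$ pays for the second. A typical round then lowers the potential by about $\epsilon/(\Gamma\sqrt\ell)$.

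\paragraph{Comparison with PMD-PD.} On the instances of Theorem~\ref{thm:lower}(a), PMD-PD with dual step size $1/m$ has
\begin{equation}\label{eq:pmd}
\Gap+\Vio_2=\Oc\Big(\frac{\log|\Ac|}{(1-\gamma)^4\,T}\Big)
\end{equation}
after $T$ outer steps, with no factor $m$ (Appendix~\ref{app:lower}). Since $P$ is known there, an outer step needs one scalar cost $c_\lambda$ and one vector $V^\pi$. The extended planner supplies both, except that its $\pi$ must be deterministic. For $|\Ac|\gamma^2>1$, evaluating the constraints at randomized policies thus gives a polynomial speedup that no update rule for the multipliers can reproduce.

\section{Extensions}
The proofs for this section are in Appendix~\ref{app:ext}.

\subsection{Zero Constraint Violation}
As in \cite[Section 5.1]{liu}, tightening the constraints removes the violation. The amount of tightening need not depend on $\xi$.

\begin{corollary}\label{cor:zero}
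Run PDC with $\Gamma=2+\Gamma_T$, adding $\epsilon$ to coordinates $1,\dots,m$ of each $u_t$. If the CMDP has Slater margin $\xi\ge\epsilon/(1-\gamma)$, then $\Vio(\hat\pi)=0$ and $\Gap(\hat\pi)\le\frac{\epsilon}{1-\gamma}\big(1+\frac{2}{(1-\gamma)\xi}\big)$.
\end{corollary}

\subsection{Inexact Planning}
Let $\delta=(1+\Gamma_T)/T$. Suppose that round $t$ queries a strictly positive $\hat\lambda_t\in\Delta$ with $\|\hat\lambda_t-\lambda_t\|_1\le\delta$. Suppose also that $\pi_t$ is only $\delta/(1-\gamma)$-optimal for $c_{\hat\lambda_t}$, and that we observe $\hat u_t\in[-1,1]^{\mb}$ with $\|\hat u_t-u_t\|_\infty\le\delta$.

\begin{corollary}\label{cor:inexact}
Run PDC with $\Gamma=2(1+\Gamma_T)$, $v_t=\max\{-1,(\ip{\hat\lambda_t}{\hat u_t}-2\delta)/\hat\lambda_{t,0}\}$ and $g_t=\hat u_t-v_te_0$. Then $\max\{\Gap(\hat\pi),\Vio(\hat\pi)\}\le(\epsilon+\delta)/(1-\gamma)$.
\end{corollary}

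In particular, with high probability the expectation defining $\lambda_t$ can be replaced by an average of $\mathrm{poly}(m,T)$ samples. Each sample is the solution of a convex program in $\mb$ variables.

\subsection{Restricted Policy Classes}
Suppose that the planner minimizes over a class $\Pi$ of deterministic stationary policies. Assume that some mixture over $\Pi$ is feasible, and let $\pi^*$ be the best such mixture. Let $d^\pi_\rho(s,a)=(1-\gamma)\sum_h\gamma^h\Pb^\pi(s_h=s,a_h=a)$. The discounted form of the coverability coefficient of \cite{xie} is $C_{\rm cov}=\sum_{s,a}\max_{\pi\in\Pi}d_\rho^\pi(s,a)$.

\begin{theorem}\label{thm:class}
Theorem~\ref{thm:upper} holds for every $\Pi$. Its first bound also holds with $\Gamma_T$ replaced throughout by $\sqrt{C_{\rm cov}}$. Conversely, for all $\gamma$, $|\Ac|$ and $T$, there are a CMDP with $m\le4T$ and a class $\Pi$ with a feasible mixture such that every mixture of $T$ members of $\Pi$ has $\Vio\ge\frac{1}{4(1-\gamma)T}$.
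\end{theorem}

Thus bounded coverability restores the $\tilde\Oc(1/T)$ rate for every $\gamma$. Moreover, for algorithms that must handle every $\Pi$ and mix the returned policies, Theorems~\ref{thm:lower} and~\ref{thm:class} show that the optimal exponent is $\min\{1,1/2+\theta\}$ for all $\gamma$ and $|\Ac|$.

\section{Conclusion}
When $|\Ac|\gamma^2\ge1$, the optimal rate of unregularized planning for CMDPs with many constraints is $T^{-1/2-\theta}$ up to logarithms. The exponent $1/2$ suggested in \cite{liu} is the limit as $\gamma\to1$ or $|\Ac|\to\infty$, and the exponent of PMD-PD is reached at $|\Ac|\gamma^2=1$. It remains open whether an exact planner over all policies can beat $1/T$ below this threshold.

\begin{thebibliography}{99}\small
\bibitem{achiam} J.~Achiam, D.~Held, A.~Tamar, and P.~Abbeel. Constrained policy optimization. \emph{ICML}, 2017.
\bibitem{altman} E.~Altman. \emph{Constrained Markov Decision Processes}. Chapman \& Hall/CRC, 1999.
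\bibitem{anderson} T.~W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. AMS}, 6, 1955.
\bibitem{bhatia} R.~Bhatia. \emph{Positive Definite Matrices}. Princeton University Press, 2007.
\bibitem{bklls} S.~Bubeck, B.~Klartag, Y.~T. Lee, Y.~Li, and M.~Sellke. Chasing nested convex bodies nearly optimally. \emph{SODA}, 2020.
\bibitem{olop} S.~Bubeck and R.~Munos. Open loop optimistic planning. \emph{COLT}, 2010.
\bibitem{bullins} B.~Bullins, C.~Guzm\'an, D.~Mart\'inez-Rubio, and M.~Molina. The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687, 2026.
\bibitem{cfk} D.~Chakrabarti, G.~Farina, and C.~Kroer. Efficient learning in polyhedral games via best response oracles. arXiv:2312.03696, 2023.
\bibitem{ds} K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
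\bibitem{ding23} D.~Ding, C.-Y. Wei, K.~Zhang, and A.~Ribeiro. Last-iterate convergent policy gradient primal-dual methods for constrained MDPs. \emph{NeurIPS}, 2023.
\bibitem{ding20} D.~Ding, K.~Zhang, T.~Ba\c{s}ar, and M.~R. Jovanovi\'c. Natural policy gradient primal-dual method for constrained Markov decision processes. \emph{NeurIPS}, 2020.
\bibitem{adagrad} J.~Duchi, E.~Hazan, and Y.~Singer. Adaptive subgradient methods for online learning and stochastic optimization. \emph{JMLR}, 12, 2011.
\bibitem{gladin} E.~Gladin, M.~Lavrik-Karmazin, K.~Zainullina, V.~Rudenko, A.~Gasnikov, and M.~Tak\'a\v{c}. Algorithm for constrained Markov decision process with linear convergence. \emph{AISTATS}, 2023.
\bibitem{kmn} M.~Kearns, Y.~Mansour, and A.~Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. \emph{Machine Learning}, 49, 2002.
\bibitem{ky} P.~Klein and N.~E. Young. On the number of iterations for Dantzig--Wolfe optimization and packing-covering approximation algorithms. \emph{SIAM J. Comput.}, 44, 2015.
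\bibitem{ks} G.~Kornowski and O.~Shamir. The oracle complexity of simplex-based matrix games. arXiv:2412.06990.
\bibitem{le} H.~Le, C.~Voloshin, and Y.~Yue. Batch policy learning under constraints. \emph{ICML}, 2019.
\bibitem{li} T.~Li, Z.~Guan, S.~Zou, T.~Xu, Y.~Liang, and G.~Lan. Faster algorithm and sharper analysis for constrained Markov decision process. arXiv:2110.10351, 2021.
\bibitem{lmss} N.~Linial, S.~Mendelson, G.~Schechtman, and A.~Shraibman. Complexity measures of sign matrices. \emph{Combinatorica}, 27, 2007.
\bibitem{liu} T.~Liu, R.~Zhou, D.~Kalathil, P.~R. Kumar, and C.~Tian. Policy optimization for constrained MDPs with provable fast global convergence. arXiv:2111.00552, 2021.
\bibitem{loginov} T.~Loginov, A.~Gasnikov, Y.~Dorn, A.~Shestakov, N.~Tupitsa, O.~Osmanov, and D.~Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.
\bibitem{lu} M.~Lu, M.~Q. Lin, M.~Chen, and S.~Vaswani. Last-iterate convergence for constrained MDPs: From dual descent to primal-dual. arXiv:2610.39524, 2026.
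\bibitem{mrg} D.~Mart\'inez-Rubio and C.~Guzm\'an. Stable movement for nondual Lipschitz convex optimization: Efficiency and nearly optimal oracle rates. arXiv:2609.20701, 2026.
\bibitem{miryoosefi} S.~Miryoosefi, K.~Brantley, H.~Daum\'e III, M.~Dud\'ik, and R.~Schapire. Reinforcement learning with convex constraints. \emph{NeurIPS}, 2019.
\bibitem{ny} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{ntu} A.~Nikolov, H.~Tang, and J.~Ullman. Online matrix factorization, online private query release, and online discrepancy minimization. arXiv:2605.08358, 2026.
\bibitem{syed} U.~Syed and R.~Schapire. A game-theoretic approach to apprenticeship learning. \emph{NeurIPS}, 2007.
\bibitem{wendel} J.~G. Wendel. A problem in geometric probability. \emph{Math. Scand.}, 11, 1962.
\bibitem{xie} T.~Xie, D.~J. Foster, Y.~Bai, N.~Jiang, and S.~M. Kakade. The role of coverage in online reinforcement learning. \emph{ICLR}, 2023.
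\bibitem{xu} T.~Xu, Y.~Liang, and G.~Lan. CRPO: A new approach for safe reinforcement learning with convergence guarantee. \emph{ICML}, 2021.
\bibitem{zahavy} T.~Zahavy, B.~O'Donoghue, G.~Desjardins, and S.~Singh. Reward is enough for convex MDPs. \emph{NeurIPS}, 2021.
\bibitem{zhou} R.~Zhou, T.~Liu, D.~Kalathil, P.~R. Kumar, and C.~Tian. Anchor-changing regularized natural policy gradient for multi-objective reinforcement learning. \emph{NeurIPS}, 2022.
\end{thebibliography}

\appendix
\section{Supporting Definitions and Results}
\subsection{Supporting Results for the Lower Bound}
\begin{lemma}[Gaussian facts]\label{lem:gauss}
Let $Z\in\Rb^{n\times k}$, $n\ge k$, have independent standard normal entries.
\begin{enumerate}
\item \cite[Theorem II.13]{ds} For $x\ge0$, each of the events $s_{\max}(Z)>\sqrt n+\sqrt k+x$ and $s_{\min}(Z)<\sqrt n-\sqrt k-x$ has probability at most $e^{-x^2/2}$. Here $s_{\max}$ and $s_{\min}$ are the extreme singular values.
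\item \cite{wendel} The convex hull of the rows of $Z$ misses the origin with probability $\Pb(\mathrm{Bin}(n-1,\frac12)\le k-1)$.
\item \cite{anderson} For a centered Gaussian vector $X$, a fixed vector $a$ and $x\ge0$, $\Pb(\|X+a\|<x)\le\Pb(\|X\|<x)$.
\end{enumerate}
\end{lemma}

\subsection{Supporting Results for the Inner Loop}
The factorization norm is a norm, and it does not increase when rows are deleted or repeated. If $M$ has $N$ rows and $W\succeq0$ is diagonal, then
\begin{equation}\label{eq:facts}
\max_{t,i}|M_{ti}|\le\fac M\le\sqrt N\max_{t,i}|M_{ti}|,\qquad \|MW^{1/2}\|_*\le\fac M\sqrt{N\tr W}.
\end{equation}
These follow from Cauchy--Schwarz, from the factorization $M=I\cdot M$, and from $\|AB\|_*\le\|A\|_F\|B\|_F$, respectively. Define
\[
F(S,W)=\tr\big(WH(S,W)\big)=\tr\big[(W^{1/2}SW^{1/2})^{1/2}\big],\qquad\text{so that}\qquad F(M^\top M,W)=\|MW^{1/2}\|_* .
\]

\begin{lemma}\label{lem:mean}
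In the semidefinite order, $H(S,W)$ is nondecreasing in $S$ and nonincreasing in $W$, and $F(S,W)$ is nondecreasing in both. Moreover, $\delta=F(S+gg^\top,W)-F(S,W)$ satisfies
\[
\delta\le\|W^{1/2}g\|\qquad\text{and}\qquad gg^\top\preceq2\delta\,H(S+gg^\top,W).
\]
\end{lemma}
\begin{proof}
$H(S,W)$ is the matrix geometric mean of $W^{-1}$ and $S$, which is monotone in each argument \cite[Chapter 4]{bhatia}. Monotonicity of $F$ follows from $F(S,W)=\tr[(S^{1/2}WS^{1/2})^{1/2}]$ and the definition. Appending the row $g^\top$ to $M=S^{1/2}$ and using the triangle inequality for the trace norm gives the bound on $\delta$.

For the last claim, conjugation by $W^{1/2}$ reduces to $W=I$, and by continuity we may assume $S\succ0$. Put $A=S^{1/2}$ and $B=(S+gg^\top)^{1/2}$. From $(A-B)B^{-1}(A-B)\succeq0$ we get $\tr(AB^{-1}A)\ge2\tr A-\tr B$. Hence
\[
g^\top B^{-1}g=\tr\big(B^{-1}(B^2-A^2)\big)\le2\tr(B-A)=2\delta,
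\]
which is equivalent to $gg^\top\preceq2\delta B$.
\end{proof}

\subsection{Supporting Results for the Outer Loop}
\begin{lemma}[Pushback]\label{lem:push}
Let $\Lambda\subseteq\Delta$ be closed and convex, and suppose it contains a strictly positive vector. Define $\phi$ and its maximizer $p$ as in \eqref{eq:phi}. Then $p(x)$ is strictly positive, $\phi$ is convex and continuously differentiable with $\nabla\phi=p$, and $\min_ix_i-\log\mb\le\phi(x)\le\max_ix_i$. For all $\lambda\in\Lambda$ and $x,y\in\Rb^{\mb}$,
\begin{align}
\ip x\lambda-D(\lambda\|\mathbf u)&\le\phi(x)-D(\lambda\|p(x)),\label{eq:push}\\
\phi(x+y)&\le\phi(x)+\textstyle\sum_ip(x)_i\,(e^{y_i}-1).\label{eq:exp}
\end{align}
\end{lemma}
\begin{proof}
The maximizer is unique by strict concavity. It is positive because $-s\log s$ has infinite slope at $0$. Danskin's theorem gives the gradient, and $0\le D(\lambda\|\mathbf u)\le\log\mb$ gives the bounds on $\phi$. Inequality \eqref{eq:push} is a rearrangement of the optimality condition $\ip{x-\log(p(x)/\mathbf u)}{\lambda-p(x)}\le0$. To get \eqref{eq:exp}, add $\ip y\lambda$ to \eqref{eq:push} and use $\ip y\lambda-D(\lambda\|p)\le\log\sum_ip_ie^{y_i}\le\sum_ip_i(e^{y_i}-1)$.
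\end{proof}

\section{Analysis of the Hard Instances (Proof of Theorem \ref{thm:lower})}\label{app:lower}
Set $k=400T$, so that $n=4k$ and $m=2k$. We first treat a matrix problem.

\begin{lemma}\label{lem:matrix}
Let $Z\in\Rb^{n\times k}$ have independent standard normal entries. A randomized algorithm adaptively observes at most $T$ products $Zv$ and at most $T$ rows of $Z$, and outputs a probability vector $p\in\Rb^n$. With probability at least $9/10$,
\[
\text{(i) }\max_{j,i}|Z_{ji}|\le3\sqrt{\log n},\quad\text{(ii) }Z^\top p^*=0\text{ for some probability vector }p^*,\quad\text{(iii) }\|Z^\top p\|\ge\frac{\sqrt k}{20\sqrt n}.
\]
\end{lemma}
\begin{proof}
By a union bound, (i) fails with probability at most $2nk\,n^{-9/2}$. By Lemma~\ref{lem:gauss}(2) and Hoeffding's inequality, (ii) fails with probability at most $e^{-k/2}$. Consider also the event
\begin{equation}\label{eq:rip}
\|Z\|\le4\sqrt k,\qquad\text{and}\qquad\|Z^\top y\|\ge\tfrac12\sqrt k\,\|y\|\ \text{ for all $y$ with at most $T$ nonzero entries.}
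\end{equation}
Apply Lemma~\ref{lem:gauss}(1) to $Z$ with $x=\sqrt k$, and to the transpose of each $T$-row submatrix with $x=\sqrt k/4$. Then \eqref{eq:rip} fails with probability at most
\[
e^{-k/2}+\binom nTe^{-k/32}\le e^{-200}+(1600e\cdot e^{-12.5})^T<0.02 .
\]

Now fix the algorithm's internal randomness. Let $J$ be the set of observed rows, and let $E\subseteq\Rb^k$ be the orthogonal complement of the queried vectors $v$. Then $|J|\le T$ and $\dim E\ge k-T$. Every observed number is a linear functional of $Z$ chosen from the earlier observations. By induction over the observations and rotation invariance, given the transcript, the projection of $Z$ onto the common kernel of these functionals is standard Gaussian on that kernel. The complementary projection is determined by the transcript. The kernel consists of the matrices whose rows in $J$ vanish and whose other rows lie in $E$.

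Write $p=p'+p''$, with $p'$ supported on $J$ and $p''$ supported outside $J$. Given the transcript, $Z^\top p$ is therefore a fixed vector plus $\|p''\|$ times a standard Gaussian vector in $E$. Use Lemma~\ref{lem:gauss}(3), then Lemma~\ref{lem:gauss}(1) for a single column, and note that $\sqrt{k-T}-1-\sqrt k/4\ge\sqrt k/2$. This gives
\begin{equation}\label{eq:fresh}
\|Z^\top p\|\ge\tfrac12\sqrt k\,\|p''\|
\end{equation}
except with probability $e^{-k/32}$. All the failure probabilities together are less than $1/10$.

Put $\sigma=\|Z^\top p\|/\sqrt k$. By \eqref{eq:fresh}, $\|p''\|\le2\sigma$. By \eqref{eq:rip}, $\frac12\|p'\|\le\|Z^\top p'\|/\sqrt k\le\sigma+4\|p''\|\le9\sigma$. Hence $n^{-1/2}\le\|p\|\le20\sigma$, which is (iii).
\end{proof}

\paragraph{Construction.} Let $Z$ satisfy (i) and (ii), and put $U=Z/(3\sqrt{\log n})\in[-1,1]^{n\times k}$. Let $h=\lceil\log n/\log|\Ac|\rceil$, and fix a surjection $\iota:\Ac^h\to\{1,\dots,n\}$. Costs depend only on the state and are zero unless specified. The initial distribution gives mass $1/2$ each to a \emph{root} and a \emph{gate}.
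\begin{itemize}
\item At the gate, one action leads to an absorbing state with $c_0=1$ and $c_1=\dots=c_m=-1$. All other actions lead to an absorbing state with zero costs.
\item The root is the empty word in a tree whose states are the words over $\Ac$ of length less than $h$. Each action appends a letter. When a word $w$ of length $h$ is completed, the process takes \emph{exit} $j=\iota(w)$.
\item In version (a), exit $j$ leads to an absorbing state with $c_i=U_{ji}=-c_{k+i}$ for $1\le i\le k$. In version (b), there is an absorbing state with $c_i=z_i=-c_{k+i}$ for every $z\in\{\pm1\}^k$. Exit $j$ leads to a random $z$ whose coordinates are independent with means $U_{ji}$.
\end{itemize}
In (a), $\rho$ and $P$ do not depend on $Z$. The tree has fewer than $2|\Ac|^{h-1}<2n$ states, so $|\Sc|\le3n+3$. In (b), $\rho$ and the costs do not depend on $Z$.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}}]
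A policy $\pi$ determines, independently of $Z$, the law $p$ of the exit given a start at the root. In both versions $V^\pi_{c_0}\ge0$ does not depend on $Z$, and for $1\le i\le k$,
\begin{equation}\label{eq:values}
V^\pi_{c_i}=\nu\,(U^\top p)_i-V^\pi_{c_0},\qquad V^\pi_{c_{k+i}}=-\nu\,(U^\top p)_i-V^\pi_{c_0},\qquad\nu:=\frac{\gamma^h}{2(1-\gamma)} .
\end{equation}
On a tree, every $p$ is realized by a stationary policy. Playing $p^*$ and a zero-cost action at the gate gives $V^\pi=0$. So the optimal value is $0=G(0)$, and $\lambda^*=0$ is a dual optimum. Playing $p^*$ and the remaining gate action gives the stated Slater margin.

In both versions, the functions $Q^\pi_{c_\lambda}$ depend on $Z$ only through $Zv$, where $v_i=\lambda_i-\lambda_{k+i}$. A deterministic policy takes a single known exit $j$, so by \eqref{eq:values} its value vector is determined by row $j$ of $Z$. A call to the extended planner can thus be simulated with one product and one row. We run this simulation on a Gaussian $Z$, and continue arbitrarily if the transcript fits no valid instance. Lemma~\ref{lem:matrix} applies to the exit law $p$ of $\hat\pi$. By averaging, some fixed $Z$ satisfies (i) and (ii) and makes (iii) hold with probability at least $9/10$.

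Apply $(x)_+\le(x-V^{\hat\pi}_{c_0})_++V^{\hat\pi}_{c_0}$ to the $2k$ numbers $\pm\nu(U^\top p)_i$ and take root mean squares. Under (iii),
\[
\Vio_2(\hat\pi)+\Gap(\hat\pi)\ \ge\ \frac{\nu\,\|U^\top p\|}{\sqrt{2k}}\ \ge\ \frac{\gamma^h}{120\sqrt2\,(1-\gamma)\sqrt{n\log n}} .
\]
Finally, $\gamma^{h-1}=|\Ac|^{-\theta(h-1)}\ge n^{-\theta}$ and $120\sqrt2<170$.
\end{proof}

\begin{proof}[\textbf{Proof of \eqref{eq:pmd}}]
Let $\eta'\in(0,1]$ be the dual step size of PMD-PD, let $\mu\in\Rb^m$ be its multiplier after $T$ outer steps, and put $B=\frac{2\gamma^2m\eta'\log|\Ac|}{(1-\gamma)^4}+1+\frac{2}{3(1-\gamma)}$. For the uniform mixture $\hat\pi$ of its iterates, the proof of \cite[Theorem 1]{liu} shows\footnote{That proof uses a perturbation bound for visitation distributions. Our costs depend on the state alone, so only the bound for state marginals is needed, which is \cite[Lemma 3]{achiam}.}
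\[
\Gap(\hat\pi)\le\frac BT,\qquad V^{\hat\pi}_{c_i}\le\frac{\mu_i}{\eta'T},\qquad\|\mu-\lambda^*\|^2\le\|\lambda^*\|^2+2\eta'\Big(B+\frac{m\eta'}{(1-\gamma)^2}\Big).
\]
With $\eta'=1/m$ and $\lambda^*=0$, we get $\Vio_2(\hat\pi)\le\sqrt m\,\|\mu\|/T\le\sqrt{2B+2(1-\gamma)^{-2}}\,/\,T$.
\end{proof}

\section{Analysis of the PDC Algorithm (Proof of Theorem \ref{thm:upper})}\label{app:upper}
\begin{proof}[Proof of Lemma \ref{lem:fac}]
We start with a general observation. If distributions $d_1,\dots,d_T$ and $\mu$ on $\Sc\times\Ac$ satisfy $d_t\le C\mu$, then
\begin{equation}\label{eq:cover}
\fac{(\ip{d_t}{c_i})_{t,i}}\le\sqrt C .
\end{equation}
Indeed, on the support of $\mu$ take $x_t=d_t/\sqrt\mu$ and $y_i=c_i\sqrt\mu$. Then $\|x_t\|^2\le C$ and $\|y_i\|\le1$.

Let $d_h^\pi$ be the law of $(s_h,a_h)$ under $\pi$, and let $\mu_h$ be this law under the uniformly random policy. Comparing the probabilities of each trajectory gives $d_h^\pi\le|\Ac|^{h+1}\mu_h$. By \eqref{eq:cover} and \eqref{eq:facts}, the matrix $M_h=(\ip{d_h^{\pi_t}}{c_i})_{t,i}$ has norm at most $\min\{|\Ac|^{h+1},T\}^{1/2}$. The matrix in the lemma is $(1-\gamma)\sum_h\gamma^hM_h$, so its norm is at most $\Gamma_T$.

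Let $h_0=\lfloor\log T/\log|\Ac|\rfloor\le\log_2T$. For $h<h_0$,
\[
\gamma^h|\Ac|^{(h+1)/2}=\gamma^{-1}\big(|\Ac|^{h+1}\big)^{1/2-\theta}\le\gamma^{-1}T^{1/2-\min\{\theta,1/2\}} .
\]
The terms with $h\ge h_0$ contribute at most $\gamma^{h_0}\sqrt T\le\gamma^{-1}T^{1/2-\theta}$ to $\Gamma_T$.
\end{proof}

The next three lemmas use only two properties of the vectors $g_t$:
\begin{equation}\label{eq:hyp}
\text{the matrix with rows $g_t$ has factorization norm at most $\Gamma$,}\qquad\text{and}\qquad\ip{\lambda_t}{g_t}\le\epsilon/2\ \text{ for all }t.
\end{equation}
If PDC does not return in round $t$, the minimax theorem gives $\lambda\in\Delta$ with $\ip\lambda{g_s}>\epsilon$ for all $s\le t$. Then $\Lambda_t$ contains a strictly positive vector, and Lemma~\ref{lem:push} applies to it. In particular $\lambda_{t+1}$ is strictly positive, so the algorithm is well defined.

\paragraph{Inner loop analysis.} The covariance covers each $g_t$ while its diagonal stays logarithmic.

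\begin{lemma}\label{lem:cov}
Suppose that PDC completes $T$ rounds without returning and that \eqref{eq:hyp} holds. Then $Y_0\preceq\dots\preceq Y_T$ and $\max_i(Y_T)_{ii}\le\ell$. Moreover, there are numbers $L_t\ge0$ with
\[
g_tg_t^\top\preceq L_t^2\,Y_t\qquad\text{and}\qquad\sum_{t=1}^TL_t^2\le8\Gamma^2T .
\]
\end{lemma}
\begin{proof}
Number all inner steps consecutively by $j=1,\dots,N$, where $N=\mb^2T$, so that $\kappa=1/(2\Gamma\sqrt N)$. Let $S^j$ and $Y^j$ be the matrices after step $j$. Let $g^j$ be the vector used in step $j$, and let $W^j$ be the weights computed from $Y^{j-1}$. By Lemma~\ref{lem:mean}, $Y^j$ is nondecreasing in $j$, and hence so is $W^j$. Put
\[
\delta_j=F(S^j,W^j)-F(S^{j-1},W^j),\qquad r^j=\diag(Y^j-Y^{j-1})\ge0,\qquad\text{so that}\quad\sum_iW^j_{ii}r^j_i=\kappa\delta_j .
\]
Since $F$ is nondecreasing in $W$, telescoping and \eqref{eq:facts} give, for $J\le N$,
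\begin{equation}\label{eq:tele}
\sum_{j\le J}\delta_j\le F(S^J,W^J)\le\Gamma\sqrt{N\tr W^J}.
\end{equation}

We claim that $\tr W^j\le4$ for all $j\le N+1$. We have $\tr W^1=1$. Suppose the claim holds for $j\le J$, where $J\le N$. For such $j$, Lemma~\ref{lem:mean} and $\|g^j\|_\infty\le\Gamma$ give $\delta_j\le2\Gamma$. As $W^j_{ii}\ge1/\mb$, it follows that $r_i^j\le2\Gamma\kappa\mb\le1$. Using $e^r-1\le2r$ on $[0,1]$ and \eqref{eq:tele},
\[
\tr W^{J+1}=1+\sum_{j\le J}\sum_iW^j_{ii}(e^{r_i^j}-1)\le1+2\kappa\cdot2\Gamma\sqrt N=3 .
\]
This proves the claim, and so $(Y_T)_{ii}\le\log(4\mb)\le\ell$.

Next, $Y^j\succeq\kappa H(S^j,W^j)$ for all $j$. This holds with equality for $j=1$. If it holds for $j-1$, then $Y^{j-1}\succeq\kappa H(S^{j-1},W^j)$ because $H$ is nonincreasing in $W$, and adding the increment gives it for $j$. By Lemma~\ref{lem:mean}, every inner step $j$ of round $t$ therefore satisfies $g_tg_t^\top\preceq(2\delta_j/\kappa)Y_t$. Let $L_t^2$ be the average of $2\delta_j/\kappa$ over these $\mb^2$ steps. By \eqref{eq:tele}, $\sum_tL_t^2\le4\Gamma\sqrt N/(\kappa\mb^2)=8\Gamma^2T$.
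\end{proof}

\paragraph{Outer loop analysis.} Define the potential $\Phi_t=\Eb\,\phi_t(X_t)$.

\begin{lemma}\label{lem:step}
Under the assumptions of Lemma~\ref{lem:cov}, every $t\le T$ satisfies
\[
\frac\epsilon2\le L_t\Big(4\sqrt\ell\,(\Phi_{t-1}-\Phi_t)+\frac\ell T\Big).
\]
\end{lemma}
\begin{proof}
Write $X=X_{t-1}$, $L=L_t$, $R=Y_t-Y_{t-1}\succeq0$ and $r=\diag R\in[0,\ell]^{\mb}$. Let $p=p_t(X)$ and $q=p_{t-1}(X)$, and let $f=\phi_{t-1}-\phi_t$. We split the drop in potential as $\Phi_{t-1}-\Phi_t=\alpha+\beta$, where
\[
\alpha=\Eb f(X),\qquad\beta=\Eb\,\phi_t(X)-\Eb\,\phi_t(X_t).
\]

\emph{Effect of the cut.} Apply \eqref{eq:push} to $\Lambda_{t-1}$ with $\lambda=p$. Since the KL divergence dominates the squared Hellinger distance,
\begin{equation}\label{eq:alpha}
f(X)\ge D(p\|q)\ge\chi^2,\qquad\text{where }\chi:=\|\sqrt p-\sqrt q\| .
\end{equation}

\emph{Effect of the new noise.} The vector $X_t$ has the law of $X+\Xi$, where $\Xi\sim\mathcal N(-r,R)$ is independent of $X$. We have $\Eb e^{\Xi_i}=e^{-r_i/2}$. By concavity and $\ell\ge2$, also $1-e^{-r_i/2}\ge(r_i/\ell)(1-e^{-\ell/2})\ge r_i/(2\ell)$. So \eqref{eq:exp} gives
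\begin{equation}\label{eq:beta}
\beta\ge\Eb\ip pr/(2\ell)\ge0 .
\end{equation}

\emph{Splitting $g_t$.} Since $g_tg_t^\top\preceq L^2Y_t$, we can write $g_t=Y_tz$ with $z^\top Y_tz\le L^2$. We have $p\in\Lambda_t$ and $\Eb q=\lambda_t$. Hence \eqref{eq:hyp} implies
\begin{equation}\label{eq:split}
\epsilon/2\le\Eb\ip{p-q}{g_t}=\Eb\ip{p-q}{Y_{t-1}z}+\Eb\ip{p-q}{Rz}.
\end{equation}

For the first term, $p-q=-\nabla f(X)$, and $\nabla f$ is bounded and continuous. Gaussian integration by parts shows that the term equals $-\Eb[f(X)\zeta]$, where $\zeta=\ip z{X-\Eb X}$ is centered normal with variance at most $L^2$. Lemma~\ref{lem:push} gives $0\le f(X)\le2\|X\|_\infty+\log\mb$, so
\[
(\Eb f(X)^2)^{1/2}\le2\ell+2\sqrt{\mb\ell}+\ell\le5\ell\sqrt{\mb}.
\]
A standard normal $\zeta_0$ satisfies $\Eb(|\zeta_0|-\tau)_+^2\le e^{-\tau^2/2}$ for $\tau\ge0$. Taking $\tau=2\sqrt\ell$ and using Cauchy--Schwarz,
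\begin{equation}\label{eq:first}
\Eb[f(X)|\zeta|]\le\tau L\alpha+\Eb\big[f(X)(|\zeta|-\tau L)_+\big]\le2\sqrt\ell L\alpha+5\ell\sqrt{\mb}\,Le^{-\ell}\le L\Big(2\sqrt\ell\,\alpha+\frac\ell T\Big).
\end{equation}

For the second term, $(Rz)_i^2\le R_{ii}\,z^\top Rz\le r_iL^2$. Also $|p_i-q_i|\le2\sqrt{p_i}\,|\sqrt{p_i}-\sqrt{q_i}|+(\sqrt{p_i}-\sqrt{q_i})^2$. Therefore
\[
\ip{p-q}{Rz}\le L\big(2\chi\sqrt{\ip pr}+\chi^2\sqrt\ell\big)\le L\sqrt\ell\,\big(2\chi^2+\ip pr/\ell\big).
\]
By \eqref{eq:alpha} and \eqref{eq:beta}, its expectation is at most $2L\sqrt\ell(\alpha+\beta)$. Inserting this and \eqref{eq:first} into \eqref{eq:split}, and using $\beta\ge0$, proves the lemma.
\end{proof}

\begin{lemma}\label{lem:stop}
If \eqref{eq:hyp} holds along the run, then PDC returns within $T$ rounds.
\end{lemma}
\begin{proof}
Suppose it does not. Each $g_t$ is nonzero because $\Lambda_t\ne\emptyset$, so $L_t>0$. We have $\Phi_0=0$. Jensen's inequality and Lemma~\ref{lem:push} give $\Phi_T\ge\phi_T(-\diag Y_T)\ge-2\ell$. Divide the inequality of Lemma~\ref{lem:step} by $L_t$ and sum over $t$. By Lemma~\ref{lem:cov} and convexity of $x\mapsto x^{-1/2}$,
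\[
\frac\epsilon2\cdot\frac{T}{\sqrt8\,\Gamma}\le\frac\epsilon2\sum_{t=1}^T\frac1{L_t}\le8\ell^{3/2}+\ell\le9\ell^{3/2}.
\]
Since $18\sqrt8<52$, this contradicts the choice of $\epsilon$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:upper}}]
Let $u^*=(1-\gamma)V^{\pi^*}$. Optimality of the planner and feasibility of $\pi^*$ give
\begin{equation}\label{eq:weak}
\ip{\lambda_t}{u_t}\le\ip{\lambda_t}{u^*}\le\lambda_{t,0}\,u_0^* .
\end{equation}
Hence $-1\le v_t\le u_0^*\le1$, and the matrix with rows $v_te_0$ has factorization norm at most $1$. By Lemma~\ref{lem:fac}, the matrix with rows $g_t$ has norm at most $1+\Gamma_T=\Gamma$. The definition of $v_t$ gives $\ip{\lambda_t}{g_t}\le0$. So \eqref{eq:hyp} holds, and PDC returns by Lemma~\ref{lem:stop}. The returned weights satisfy
\[
\sum_s\omega_su_{s,i}\le\epsilon\quad(i\ge1),\qquad\sum_s\omega_su_{s,0}\le\epsilon+\sum_s\omega_sv_s\le\epsilon+u_0^* .
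\]
Dividing by $1-\gamma$ gives the first bound. The second follows from Lemma~\ref{lem:fac}.
\end{proof}

\section{Analysis of the Extensions}\label{app:ext}
\begin{proof}[\textbf{Proof of Corollary \ref{cor:zero}}]
Let $\tau=\epsilon/((1-\gamma)\xi)\le1$. Mix $\pi^*$ with a Slater policy, giving the latter weight $\tau$. This mixture satisfies the tightened constraints, and its normalized objective is at most $u_0^*+2\tau$. Use it in place of $\pi^*$ in \eqref{eq:weak}. The shift does not change the planner's minimizers, and it adds at most $\epsilon\le(1-\gamma)\xi\le1$ to the factorization norm. The proof of Theorem~\ref{thm:upper} now gives $(1-\gamma)V^{\hat\pi}_{c_i}+\epsilon\le\epsilon$ for $i\ge1$, and $(1-\gamma)\Gap(\hat\pi)\le\epsilon+2\tau$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:inexact}}]
Inequality \eqref{eq:weak} becomes $\ip{\hat\lambda_t}{\hat u_t}\le\hat\lambda_{t,0}u_0^*+2\delta$, so again $-1\le v_t\le u_0^*$. By \eqref{eq:facts}, the matrix with rows $g_t$ has norm at most $1+\Gamma_T+\delta\sqrt T\le\Gamma$. Since $\|g_t\|_\infty\le2$, we have $\ip{\lambda_t}{g_t}\le\ip{\hat\lambda_t}{g_t}+2\delta\le4\delta\le\epsilon/2$. Lemma~\ref{lem:stop} applies, and replacing $\hat u_s$ by $u_s$ in the returned mixture costs at most $\delta$.
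\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:class}}]
The proof of Theorem~\ref{thm:upper} uses optimality of the planner only in \eqref{eq:weak}, which remains true when $\pi^*$ is a mixture over $\Pi$. For the second claim, apply \eqref{eq:cover} with $d_t=d_\rho^{\pi_t}$ and $\mu=\max_{\pi\in\Pi}d_\rho^\pi/C_{\rm cov}$ in place of Lemma~\ref{lem:fac}.

For the converse, let $m$ be a power of two with $2T\le m<4T$, and let $Z\in\{\pm1\}^{m\times m}$ be a Hadamard matrix. Take $m$ absorbing states and uniform $\rho$. Label two actions $+1$ and $-1$, and let any others duplicate $+1$. Set $c_0=0$ and $c_i(s,a)=\frac12(aZ_{is}-\frac1m)$. Let $\Pi=\{\pi_1,\dots,\pi_m\}$ with $\pi_j(s)=Z_{js}$. Orthogonality of the rows gives
\[
(1-\gamma)V^{\pi_j}_{c_i}=\tfrac12\big(\mathbf 1\{i=j\}-\tfrac1m\big).
\]
The uniform mixture is feasible. A mixture of $T$ members gives weight at least $1/T$ to some $\pi_j$, so it violates constraint $j$ by at least $\frac{1}{2(1-\gamma)}\big(\frac1T-\frac1m\big)\ge\frac1{4(1-\gamma)T}$.
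\end{proof}

\end{document}
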